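# When Must a Non-Bayesian Tester Randomize?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dekel and Feinberg (2005) randomize over tests to make every uninformed expert fail on a large set of realizations, where "large" means uncountable or of category II. For these two meanings the randomization later proved unnecessary. We ask for which meanings it is necessary. We keep their definition of failure, consider Borel tests, and let the small sets be any σ-ideal whose large compact sets form an analytic family. If the small sets are the null sets of a prior, no test works. If they are the null sets of a continuous submeasure but of no prior, a random test works and no deterministic test does. In every other case a deterministic test works. So the tester must randomize exactly at the counterexamples to Maharam's problem, which exist by Talagrand's theorem. The classification does not use the continuum hypothesis, and it also holds for finitely determined tests. **JEL Classification:** C12, C70

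## 1 Introduction

Dekel and Feinberg (2005) study a tester who has no prior and who faces a potential expert claiming to know the distribution of a stochastic process. She must pass the true distribution. She also wants an uninformed expert, however he randomizes his prediction, to fail on a large set of realizations. They achieve this by drawing the test at random. The failure set is uncountable, and under the continuum hypothesis it is of category II.

The randomization soon disappeared from this result. Dekel and Feinberg (2006) gave a deterministic test under the continuum hypothesis. Olszewski and Sandroni (2009) gave an explicit deterministic test without it, and their failure set is the complement of a category I set. One might conclude that a tester who sees the whole prediction never needs to randomize. However, cardinality and category are only two ways of deciding which sets matter. In this paper we let the tester choose her own collection of small sets, and we ask when she has to randomize.

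We answer the question for Borel tests and for every σ-ideal of small sets that meets a mild descriptive condition: the compact sets that are not small form an analytic family. Failure on a set $S$ has the meaning given to it by Dekel and Feinberg (2005): almost every prediction the expert draws is rejected at every point of $S$. Call a test *effective* if it forces every randomized prediction to fail on a large set. Proposition 5 gives the following classification.

| The small sets are | Effective random test | Effective deterministic test |
|---|---|---|
| (a) the null sets of a probability measure | no | no |
| (b) the null sets of a continuous submeasure, but of no probability measure | yes | no |
| (c) not the null sets of any continuous submeasure | yes | yes |

A continuous submeasure is like a probability measure, except that it need only be subadditive. Whether case (b) can occur is the problem of Maharam (1947), and Talagrand (2008) showed that it can. For his submeasure the gap is as wide as possible. A random test forces failure on almost every realization, while no deterministic Borel test can force failure on any set of positive submeasure. The first column of answers also says that, within our class of ideals, a tester who can randomize has an effective test exactly when her notion of smallness does not come from a prior.

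Randomization is known to help a tester who is confined to prequential tests, which use only the forecasts made along the realization. This follows by comparing Shmaya (2008) with Proposition 3 of Olszewski and Sandroni (2009). Our separation places no limit on how the test uses the prediction. It therefore needs a manipulation theorem for *all* Borel tests, including those that are unmanipulable in the usual sense. This is Proposition 4, our main contribution. Given a continuous submeasure and a Borel test that passes the truth, one randomized prediction has an acceptance set that meets each set of positive submeasure with positive probability. The other parts of the classification adapt ideas of Olszewski and Sandroni (2009), Christensen (1978), Solecki (1999) and Farah and Zapletal (2004), which we credit where they are used.

The idea behind Proposition 4 is as follows. As in Sandroni (2003), we would like to apply a minimax theorem to a game between the expert and Nature, where Nature now chooses a large set. The expert's strategies do not form a compact set on which the test is well behaved, and deterministic unmanipulable tests exploit this. But the submeasures dominated by a given continuous submeasure do form a compact set. We transfer this compactness to the expert's side by the argument of Choquet's (1954) capacitability theorem.[^1] The set function to which we apply the argument is the value of an auxiliary Banach–Mazur game.

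[^1]: Vovk (2009) uses capacitability for a different forecasting problem, the equality of game-theoretic and measure-theoretic prequential probability.

## 2 Tests and large sets: definitions

Let $\Omega=\{0,1\}^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. For a Polish space $X$, let $\Delta(X)$ be its Borel probability measures with the weak topology, and let $\mathcal K(X)$ be its compact subsets with the Hausdorff topology. We use standard facts of descriptive set theory as found in Kechris (1995).

An *$\varepsilon$-test* assigns to each prediction $P\in\Delta(\Omega)$ a Borel set $t(P)\subset\Omega$ on which it passes, with

$$P(t(P))\ge 1-\varepsilon\quad\text{for every }P. \tag{1}$$

A *test* is an $\varepsilon$-test for some $\varepsilon\in[0,1)$. A *category test* is a $0$-test for which every $t(P)$ is of category I. A test is *Borel* if its graph $\{(P,\omega):\omega\in t(P)\}$ is Borel. A *Borel random test* is a family of tests $(t_r)$, indexed by a standard Borel probability space $(R,\lambda)$, such that $\{(r,P,\omega):\omega\in t_r(P)\}$ is Borel. The expert knows $\lambda$ but not $r$.

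A randomized prediction is a measure $\mu\in\Delta(\Delta(\Omega))$. Its *center of gravity* is $\bar\mu(E)=\int P(E)\,d\mu(P)$. We say that $\mu$ *fails $t$ on* a Borel set $S$ if

$$\mu(\{P: t(P)\cap S=\emptyset\})=1. \tag{2}$$

For a Borel test, the set in (2) is coanalytic and hence $\mu$-measurable.

An *ideal* is a family $\mathcal I$ of Borel subsets of $\Omega$ that is closed under Borel subsets and countable unions, contains $\emptyset$, and does not contain $\Omega$. Its members are *small*, and all other Borel sets are *large*. The ideal is *definable* if the large compact sets form an analytic subset of $\mathcal K(\Omega)$. The countable sets, the category I sets, and the null sets of a nonzero Hausdorff measure are examples.

A test $t$ is *effective* for $\mathcal I$ if every $\mu$ fails $t$ on some large set. A random test is *effective* if, for every $\mu$ and $\lambda$-almost every $r$, $\mu$ fails $t_r$ on some large set. For the countable sets and the category I sets, these are requirements (5) and (13) of Dekel and Feinberg (2005), with Borel failure sets.

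In (2), one null set of predictions serves all points of $S$. Olszewski and Sandroni (2009) state their results for a weaker requirement, in which the null set may depend on the point. Our existence results imply the weaker requirement. Our impossibility results are claimed only for (2).

A *submeasure* is a monotone, finitely subadditive function $\nu$ from the Borel sets to $[0,\infty)$ with $\nu(\emptyset)=0$. It is *continuous* if $\nu(B_n)\to0$ whenever $B_n\downarrow\emptyset$. The letter $\nu$ always denotes a continuous submeasure with $\nu(\Omega)=1$. The following facts are proved as for measures.

- $\nu$ is countably subadditive, so $\sum_n\nu(B_n)<\infty$ implies $\nu(\limsup_n B_n)=0$.
- Every disjoint family of $\nu$-positive sets is countable.
- For every Borel $B$ and $\eta>0$ there are a compact $K$ and an open $G$ with $K\subset B\subset G$ and $\nu(G\setminus K)<\eta$. Hence $\nu(B\triangle U)<\eta$ for some clopen $U$.

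By the last fact, $\{K\in\mathcal K(\Omega):\nu(K)\ge\delta\}$ is closed for each $\delta$. So the null sets of $\nu$ form a definable ideal.

## 3 Preliminary results

We begin with two ways to build a test. For a Borel map $f:\Omega\to\mathbb N^{\mathbb N}$ and $g\in\mathbb N^{\mathbb N}$, put

$$B(f,g)=\{\omega: f(\omega)_n\le g_n\text{ for all but finitely many }n\}.$$

The first lemma is an abstract form of the construction of Olszewski and Sandroni (2009).

**Lemma 1** *For every Borel $f:\Omega\to\mathbb N^{\mathbb N}$ there is a Borel category test $t^f$ such that every $\mu$ fails $t^f$ on $\Omega\setminus B(f,g)$ for some $g$.*

**Proof.** If $\omega$ has infinitely many 1's, let $e(\omega)_n$ be the date of the $n$-th one. Otherwise let $e(\omega)_n=1$. Each $B(e,g)$ is of category I, since it is covered by a countable set and the closed nowhere dense sets

$$\{\omega:\text{for all }n\ge j,\ \omega\text{ has at least }n\text{ ones by date }g_n\},\qquad j\in\mathbb N.$$

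Let $f'=\max(f,e)$, coordinate by coordinate, and define

$$g^P_n=\min\{k:P(\{\omega: f'(\omega)_n>k\})\le2^{-n}\},\qquad t^f(P)=B(f',g^P).$$

The map $P\mapsto g^P$ is Borel. By the Borel–Cantelli lemma, $t^f$ is a category test. Given $\mu$, choose $g$ with $\mu(\{P:g^P_n>g_n\})\le2^{-n}$ for all $n$. By the same lemma, $\mu$-almost every $P$ has $g^P_n\le g_n$ for all large $n$, and then $t^f(P)\subset B(f,g)$. ■

Call $\mathcal I$ *bounded* if for every Borel $f$ there is a $g$ such that $\Omega\setminus B(f,g)$ is small. Lemma 1 gives an effective deterministic test for every ideal that is not bounded. The next lemma identifies the remaining ideals.

**Lemma 2** *If $\mathcal I$ is bounded, then every large set contains a large compact set. If $\mathcal I$ is bounded and definable, then it is the null ideal of a continuous submeasure.*

Solecki (1999, Theorem 5.2) and Farah and Zapletal (2004, Theorem 0.1) prove results of this kind under a different definability hypothesis, which does not cover the ideal of countable sets. We prove our version in the appendix.

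The random test uses the decomposition of a submeasure into a part equivalent to a measure and a pathological part. The decomposition and the random set $S_r$ below are known; see Christensen (1978) and Farah and Zapletal (2004, Section 2). We include a short proof.

**Lemma 3** *For every continuous submeasure $\nu$ there is a Borel set $D$ with the following properties.*

*(i) Some finite measure $m$ concentrated on $\Omega\setminus D$ has the same null subsets of $\Omega\setminus D$ as $\nu$.*

*(ii) For every $Q\in\Delta(\Omega)$ there is a $\nu$-null set $N$ with $Q(D\setminus N)=0$.*

*(iii) For every Borel category test $t$ there are a Borel random category test $(t_r)$ with $t_r(P)\subset t(P)$, and Borel sets $S_r\subset D$ with $\nu(D\setminus S_r)=0$, such that every $\mu$ fails $t_r$ on $S_r$ for $\lambda$-almost every $r$.*

**Proof.** Call a $\nu$-positive set $A$ *measured* if some probability measure concentrated on $A$ has the same null subsets of $A$ as $\nu$. Take a maximal disjoint family of measured sets. It is countable. Let $D$ be the complement of its union. A weighted sum of the corresponding measures gives (i).

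For (ii), choose a $\nu$-null set $N$ of maximal $Q$-measure. The restriction $Q'$ of $Q$ to $D\setminus N$ vanishes on $\nu$-null sets. Remove from $D\setminus N$ a maximal disjoint family of $\nu$-positive, $Q'$-null sets, which is again countable. If $Q'\neq0$, what remains is measured, contrary to the choice of $D$. So $Q'=0$.

For (iii), we may assume $\nu(D)>0$. Choose nonempty compact sets $D_1\subset D_2\subset\dots\subset D$ with $\nu(D\setminus D_n)\to0$. Fix $n$. By (ii), each $Q\in\Delta(D_n)$ is concentrated on a $\nu$-null set. So there is a clopen $U$ with

$$\nu(U)<2^{-n}\quad\text{and}\quad Q(U)>1-2^{-n}.$$

The second condition is open in $Q$, so finitely many such sets $U$ serve all of $\Delta(D_n)$. They cut $D_n$ into finitely many cells. By the minimax theorem, there is a lottery $U_n$ over these sets that contains each point of $D_n$ with probability at least $1-2^{-n}$.

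Draw the lotteries independently, write $r=(U_1,U_2,\dots)$, and put

$$S_r=\Big(\bigcup_nD_n\Big)\setminus\limsup_nU_n .$$

Then $\nu(D\setminus S_r)=0$ for every $r$, and $\lambda(\{r:\omega\in S_r\})=0$ for every $\omega$. Following formula (11) of Dekel and Feinberg (2005), define

$$t_r(P)=\begin{cases}t(P)\setminus S_r&\text{if }P(S_r)=0,\\ t(P)&\text{if }P(S_r)>0.\end{cases}$$

This is a Borel random category test. Given $\mu$, Fubini's theorem yields $\bar\mu(S_r)=0$ for almost every $r$. For such $r$, $\mu$-almost every $P$ has $P(S_r)=0$ and is rejected on all of $S_r$. ■

The original random test draws one of a continuum of disjoint large sets. A continuous submeasure admits no such family, so here the sets $S_r$ overlap. All that matters is that each realization belongs to $S_r$ with probability zero.

## 4 Deterministic versus random tests

**Proposition 4** *Let $\nu$ be a continuous submeasure and let $t$ be a deterministic Borel $\varepsilon$-test, with $0\le\varepsilon<1$. For every $\delta>0$ there is a randomized prediction $\mu$ such that*

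$$\mu(\{P:t(P)\cap S\ne\emptyset\})\ge1-\varepsilon-\delta\quad\text{for every Borel }S\text{ with }\nu(S)>\delta. \tag{3}$$

*Consequently, some randomized prediction fails $t$ on no $\nu$-positive set.*

**Proof.** The last statement follows by mixing, with positive weights, the predictions obtained for a sequence $\delta\downarrow0$. To prove (3), we may assume that $c=1-\varepsilon-\delta$ is positive.

*Step 1: a continuous list of compact acceptance sets.* We find a continuous map $w\mapsto(P_w,F_w)$ from $\mathbb N^{\mathbb N}$ to $\Delta(\Omega)\times\mathcal K(\Omega)$ such that

$$F_w\subset t(P_w)\ \text{ for all }w,\qquad \sup_wQ(F_w)\ge1-\varepsilon\ \text{ for all }Q\in\Delta(\Omega). \tag{4}$$

Since the graph of $t$ is Borel, there is a continuous bijection $y\mapsto(P^y,\omega^y)$ onto it from a closed set $Y\subset\mathbb N^{\mathbb N}$. Let $W$ consist of the nonempty compact sets $L\subset Y$ on which $P^y$ is constant. It is a closed subset of $\mathcal K(Y)$. The common value $P_L$ and the set $F_L=\{\omega^y:y\in L\}$ depend continuously on $L$, and $F_L\subset t(P_L)$.

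Given $Q$, the map $y\mapsto\omega^y$ is a Borel isomorphism from $\{y:P^y=Q\}$ onto $t(Q)$. Pull back the restriction of $Q$ to $t(Q)$ and approximate by compact sets. This gives $\sup_LQ(F_L)\ge1-\varepsilon$. Finally, $W$ is a nonempty Polish space, so it is a continuous image of $\mathbb N^{\mathbb N}$. This proves (4).

*Step 2: a compact space of submeasures.* Let $H$ be the set of submeasures $h\le\nu$, with the topology of pointwise convergence on all Borel sets. Every such $h$ is continuous, and $H$ is compact by Tychonoff's theorem. Since $|h(A)-h(B)|\le\nu(A\triangle B)$, the same topology is generated by the values on the countably many clopen sets. So $H$ is metrizable. Put $H^+=H\setminus\{0\}$ and $H_\delta=\{h\in H:h(\Omega)\ge\delta\}$. The latter is a compact subset of $H^+$.

For $h,h'\in H$ define

$$(h'\wedge h)(A)=\inf_{V\text{ Borel}}\big[h'(A\cap V)+h(A\setminus V)\big].$$

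This function is monotone and lies below both $h$ and $h'$. It is subadditive: if $V_1,V_2$ are used for $A_1,A_2$, use $(A_1\cap V_1)\cup(A_2\cap V_2)$ for $A_1\cup A_2$. The infimum can be restricted to clopen $V$, so $\wedge$ is a Borel map from $H\times H$ to $H$. We claim that

$$h_k\to h\ \text{ and }\ 0\ne h'\le h\quad\Longrightarrow\quad h'\wedge h_k\neq0\ \text{ for all large }k. \tag{5}$$

Suppose $h'\wedge h_k=0$. Choose sets $V_j$ with $h'(V_j)+h_k(\Omega\setminus V_j)\le2^{-j}$. Then $N_k=\limsup_jV_j$ satisfies $h'(N_k)=0$ and $h_k(\Omega\setminus N_k)=0$. If this happens for infinitely many $k$, let $N$ be the union of these sets $N_k$. Then $h'(N)=0$, and $h(\Omega\setminus N)=\lim_kh_k(\Omega\setminus N)=0$. Hence $h'(\Omega)\le h'(N)+h(\Omega\setminus N)=0$. This contradiction proves (5).

For $h\in H^+$, let $\operatorname{supp}h$ be the set of realizations all of whose cylinders have positive $h$. It is nonempty and compact, and a cylinder meets it exactly when it has positive $h$. Let $\ell(h)$ be its lexicographically least point. The map $\ell$ is Borel. If $h'\le h$, then $\operatorname{supp}h'\subset\operatorname{supp}h$, so $\ell(h')$ is lexicographically at least $\ell(h)$.

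*Step 3: an auxiliary game.* For finite measures $\pi,\pi'$ on $H^+$, write $\pi'\preceq\pi$ if they are the marginals of a measure concentrated on $\{(h',h):h'\le h\}$. Equivalently, some Borel probability kernel carries $\pi$ to $\pi'$ and, almost surely, moves each $h$ to a point below it. This relation is reflexive, transitive and preserved by sums. Applying the kernel to each summand shows that

$$\pi'\preceq\pi_1+\pi_2\quad\Longrightarrow\quad\pi'=\pi_1'+\pi_2'\ \text{ for some }\pi_1'\preceq\pi_1,\ \pi_2'\preceq\pi_2. \tag{6}$$

Given a sequence $\pi_0\succeq\pi_1\succeq\cdots$, composing the kernels gives a random chain $h_0\ge h_1\ge\cdots$ in which $h_n$ has law $\pi_n$. The points $\ell(h_n)$ are lexicographically nondecreasing, so they converge to a point of $\operatorname{supp}h_0$. Hence the images of $\pi_n$ under $\ell$ converge weakly to a measure $Q$ on $\Omega$. We call $Q$ the *outcome* of the sequence. A subsequence has the same outcome, and the outcome of a sum of two sequences is the sum of their outcomes. Moreover, for closed $F$,

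$$Q(F)\le\pi_0(\{h:F\cap\operatorname{supp}h\ne\emptyset\}). \tag{7}$$

For $\pi\in\Delta(H_\delta)$, consider the game in which players I and II alternately choose the terms of a sequence $\pi=\pi_0\succeq\pi_1\succeq\pi_2\succeq\cdots$, with I choosing $\pi_1$. For $X\subset\mathbb N^{\mathbb N}$, a strategy of II *secures $a$ on $X$* if the outcome $Q$ of every play consistent with it satisfies $Q(F_w)\le a$ for all $w\in X$. Let $v_X(\pi)$ be the infimum of the numbers $a\ge0$ that II can secure on $X$. By (4) and (7),

$$v_{\mathbb N^{\mathbb N}}(\pi)\ge1-\varepsilon,\qquad v_X(\pi)\le\sup_{w\in X}\pi(\{h:F_w\cap\operatorname{supp}h\ne\emptyset\}) \tag{8}$$

for nonempty $X$. We need two further properties of $v$.

*(A) If $X_k\uparrow X$, then $v_{X_k}(\pi)\uparrow v_X(\pi)$.*

Clearly $v_X$ is monotone in $X$. Let $a>\sup_kv_{X_k}(\pi)$, and let $\sigma_k$ secure $a$ on $X_k$. Player II divides the rounds into infinitely many infinite sets. In the rounds of the $k$-th set she follows $\sigma_k$, showing it only the moves made in those rounds. By transitivity these moves form a legal play, and it has the same outcome as the whole play. So she secures $a$ on every $X_k$, and hence on $X$.

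*(B) The function $v_X$ is lower semicontinuous on $\Delta(H_\delta)$.*

Let $\pi^k\to\pi$ with $v_X(\pi^k)<a$ for all $k$, and let $\eta>0$. It suffices to secure $a+\eta$ from $\pi$. By Skorokhod's theorem there are random elements $h_k\to h$ with laws $\pi^k$ and $\pi$. Suppose I opens with $\pi_1\preceq\pi$. After enlarging the probability space, we have a random $h'\le h$ with law $\pi_1$. By (5), there is a $k$ such that the event $E=\{h'\wedge h_k\ne0\}$ has probability at least $1-\eta$. Define three subprobability measures on $H^+$:

- $\kappa_1$ is the law of $h'\wedge h_k$ on $E$;
- $\alpha_1$ is the law of $h'$ on the complement of $E$;
- $\beta_1$ is the law of $h_k$ on the complement of $E$.

Then $\kappa_1+\alpha_1\preceq\pi_1$ and $\kappa_1+\beta_1\preceq\pi^k$, and $\alpha_1$ has mass at most $\eta$.

Player II now runs a side game from $\pi^k$, in which she uses a strategy $\sigma$ that secures $a$ on $X$. In round $n$ she enters $\kappa_n+\beta_n$ as I's move in the side game. By (6), the reply of $\sigma$ has the form $\kappa_n'+\beta_{n+1}$, with $\kappa_n'\preceq\kappa_n$ and $\beta_{n+1}\preceq\beta_n$. She plays $\kappa_n'+\alpha_n$ in the real game. By (6) again, I's next real move has the form $\kappa_{n+1}+\alpha_{n+1}$, with $\kappa_{n+1}\preceq\kappa'_n$ and $\alpha_{n+1}\preceq\alpha_n$. The construction therefore continues, and all moves in both games are legal.

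Let $Q^\kappa,Q^\alpha,Q^\beta$ be the outcomes of the three sequences. The real outcome is $Q^\kappa+Q^\alpha$, and the side outcome is $Q^\kappa+Q^\beta$. For $w\in X$ we obtain

$$(Q^\kappa+Q^\alpha)(F_w)\le(Q^\kappa+Q^\beta)(F_w)+\eta\le a+\eta .$$

This proves (B).

*Step 4: reduction to a compact set of predictions.* We choose $b_1,b_2,\dots$ so that, for every $n\ge0$, the set

$$X_n=\{w:w_i\le b_i\text{ for all }i\le n\}$$

satisfies $v_{X_n}>c$ throughout $\Delta(H_\delta)$. For $n=0$ this holds by (8). Suppose it holds for $n$. By (A) and (B), the sets

$$\{\pi: v_{X_n\cap\{w:\,w_{n+1}\le k\}}(\pi)>c\},\qquad k\in\mathbb N,$$

form an increasing open cover of the compact space $\Delta(H_\delta)$. One of them is the whole space, and we take its index as $b_{n+1}$.

The set $C=\bigcap_nX_n$ is compact. Fix $\pi\in\Delta(H_\delta)$. By (8), there are $w^n\in X_n$ such that $F_{w^n}$ meets $\operatorname{supp}h$ with $\pi$-probability greater than $c$. Passing to a subsequence, we may assume $w^n\to w\in C$. If $\operatorname{supp}h$ meets infinitely many of the sets $F_{w^n}$, then it meets their limit $F_w$. Fatou's lemma now gives

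$$\text{for every }\pi\in\Delta(H_\delta)\text{ there is }w\in C\text{ with }\ \pi(\{h:F_w\cap\operatorname{supp}h\ne\emptyset\})\ge c. \tag{9}$$

*Step 5: minimax.* Let $K_1,\dots,K_n$ be compact sets with $\nu(K_i)\ge\delta$. The submeasure $A\mapsto\nu(A\cap K_i)$ belongs to $H_\delta$, and its support lies in $K_i$. By (9), for every lottery over $K_1,\dots,K_n$ there is a $w\in C$ such that $F_w$ meets the chosen set with probability at least $c$. There are only finitely many patterns of intersection. So the finite minimax theorem gives $\rho\in\Delta(C)$ such that

$$\rho(\{w:F_w\cap K\neq\emptyset\})\ge c \tag{10}$$

for $K=K_1,\dots,K_n$.

For each compact $K$ the set in (10) is closed, so (10) defines a closed subset of the compact space $\Delta(C)$. We have shown that these subsets, for $\nu(K)\ge\delta$, have the finite intersection property. Hence one $\rho$ satisfies (10) for every such $K$. Let $\mu$ be the image of $\rho$ under $w\mapsto P_w$. Every Borel $S$ with $\nu(S)>\delta$ contains such a $K$, and $F_w\subset t(P_w)$. This proves (3). ■

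The game keeps the predictions under control as Nature's lottery varies. Without it, each large set would be met by some acceptance set, but the predictions needed could escape every compact family. Property (B) prevents this. It rests on (5), which uses the continuity of $\nu$.

We can now prove the classification.

**Proposition 5** *Let $\mathcal I$ be a definable ideal.*

*(a) If $\mathcal I$ is the null ideal of a probability measure, then no Borel test, deterministic or random, is effective.*

*(b) If $\mathcal I$ is the null ideal of a continuous submeasure but of no probability measure, then some Borel random category test is effective, and no deterministic Borel test is effective.*

*(c) If $\mathcal I$ is not the null ideal of a continuous submeasure, then some deterministic Borel category test is effective.*

**Proof.** (a) Let $\mathcal I$ be the null ideal of $m$. The expert draws $\omega$ according to $m$ and predicts the point mass at $\omega$. By (1), every test passes this prediction at $\omega$. So, whatever test is used, his acceptance set meets a large set $S$ with probability at least $m(S)>0$.

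(b) The set $D$ of Lemma 3 is large, since otherwise part (i) of that lemma would make $\mathcal I$ the null ideal of a probability measure. Apply Lemma 3(iii) to any test supplied by Lemma 1. The resulting random test is effective. By Proposition 4, no deterministic Borel test is effective.

(c) By Lemma 2, $\mathcal I$ is not bounded. So there is a Borel $f$ such that $\Omega\setminus B(f,g)$ is large for every $g$. The test $t^f$ of Lemma 1 is effective. ■

**Remark 6** *Case (b) occurs.* Talagrand (2008, Theorem 1.1) constructs a nonzero submeasure on the clopen subsets of the Cantor set that tends to zero along every disjoint sequence, and with respect to which no nonzero measure is absolutely continuous. It extends to a continuous submeasure $\nu$ on the Borel sets (see Selim, 2013, Section 5). A finite measure that vanishes on the $\nu$-null sets is absolutely continuous with respect to $\nu$, by the usual Borel–Cantelli argument. So there are no measured sets, and $D=\Omega$ in Lemma 3. The random test therefore forces failure on $\nu$-almost all of $\Omega$, whereas no deterministic Borel test forces failure on a $\nu$-positive set.

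In case (b), moreover, an effective Borel random test cannot give positive probability to any single test, by Proposition 4. The nonatomic randomization used by Dekel and Feinberg (2005) is then necessary.

### 4.1 The size of the failure set

When the ideal satisfies the countable chain condition, we can determine the largest set on which each kind of test forces failure. Below, "almost" means up to a small set.

**Proposition 7** *Let $\mathcal I$ be definable, and suppose every disjoint family of large sets is countable. There is a Borel partition $\Omega=\Omega_a\cup\Omega_b\cup\Omega_c$ with the following properties.*

*(i) There is a deterministic Borel category test that every $\mu$ fails on almost all of $\Omega_c$. For every deterministic Borel test, there is a $\mu$ that fails only on sets almost contained in $\Omega_c$.*

*(ii) There is a Borel random category test such that every $\mu$ fails $t_r$ on almost all of $\Omega_b\cup\Omega_c$, for $\lambda$-almost every $r$. There is a $\mu$ that, whatever test is drawn, fails only on sets almost contained in $\Omega_b\cup\Omega_c$.*

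**Proof.** For a large set $E$, let $\mathcal I_E=\{B:B\cap E\in\mathcal I\}$. If $E$ is compact, then $\mathcal I_E$ is definable, because intersection with $E$ is a Borel map on $\mathcal K(\Omega)$. Take a maximal disjoint family of large compact sets $K_i$ for which $\mathcal I_{K_i}$ is bounded. Let $\Omega_c$ be the complement of their union.

We first find a Borel $f$ such that $\Omega_c\cap B(f,g)$ is small for every $g$. Let $E\subset\Omega_c$ be large. If $\mathcal I_E$ were bounded, Lemma 2 would give a large compact $K\subset E$, and $\mathcal I_K$ would be bounded too. This contradicts maximality. So there is an $f_E$ such that $E\setminus B(f_E,g)$ is large for every $g$.

Take a maximal disjoint family of large subsets of $E$, each contained in some $B(f_E,g)$. The family is countable, so its union lies in a single set $B(f_E,g^*)$. Then $E'=E\setminus B(f_E,g^*)$ is large, and by maximality it meets every $B(f_E,g)$ in a small set. A maximal disjoint family of sets obtained like $E'$ is countable and covers almost all of $\Omega_c$. Using the corresponding $f_E$ on each of them gives $f$. By Lemma 1, every $\mu$ fails $t^f$ on almost all of $\Omega_c$.

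If there are no sets $K_i$, then $\Omega_c=\Omega$ and we are done. Otherwise Lemma 2 gives a continuous submeasure for each $\mathcal I_{K_i}$. A weighted sum of these is a continuous submeasure $\nu$ whose null sets are the sets almost contained in $\Omega_c$. Proposition 4 completes (i).

Let $D$ and $m$ be given by Lemma 3. Put $\Omega_b=D\setminus\Omega_c$ and $\Omega_a=\Omega\setminus(D\cup\Omega_c)$. Lemma 3(iii), applied to $t^f$, gives the random test in (ii). If $\Omega_a$ is small, the last assertion is trivial. Otherwise, predict a point mass at a realization drawn from the normalization of $m$, as in Proposition 5(a). ■

For the category I ideal we can take $\Omega_c=\Omega$, which recovers the conclusion of Olszewski and Sandroni (2009). For Talagrand's ideal we can take $\Omega_b=\Omega$.

### 4.2 The continuum hypothesis

Proposition 4 concerns Borel tests. It cannot be extended in ZFC even to universally measurable tests, because the continuum hypothesis can take the place of the tester's randomization.

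**Proposition 8** *Assume the continuum hypothesis. In case (b) of Proposition 5 there is an effective deterministic category test whose graph is universally measurable.*

**Proof.** Enumerate $\Delta(\Omega)$ as $\{Q_\alpha:\alpha<\omega_1\}$. By Lemma 3(ii), choose small sets $N_\alpha$ with $Q_\alpha(D\setminus N_\alpha)=0$. Let $\alpha(P)$ be the least $\alpha$ such that $P(D\setminus N_\alpha)=0$. Starting from a Borel category test $t$, define the category test

$$t^*(P)=t(P)\setminus\big(D\setminus N_{\alpha(P)}\big).$$

Given $\mu$, write $\bar\mu=Q_\gamma$. Then $\mu$-almost every $P$ has $\alpha(P)\le\gamma$. So $\mu$ fails $t^*$ on the large set $D\setminus\bigcup_{\beta\le\gamma}N_\beta$.

Each set $\{P:\alpha(P)=\beta\}$ is Borel, and the graph of $t^*$ over it is Borel. We have just seen that every $\mu$ is concentrated on countably many of these sets. Applying this to the first marginal of any probability measure on $\Delta(\Omega)\times\Omega$ shows that the graph is universally measurable. ■

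### 4.3 Finitely determined tests

A test is *finitely determined* if every $t(P)$ is closed and nowhere dense, so that every rejection occurs at a finite date. Such tests must be allowed a positive probability of rejecting the truth. This does not alter our conclusions.

**Proposition 9** *Fix $\varepsilon\in(0,1)$. Propositions 5 and 7 remain true when the category tests in them are replaced by finitely determined $\varepsilon$-tests.*

**Proof.** The impossibility statements already cover every $\varepsilon<1$. For the existence statements, let $(t_r)$ be one of the Borel category tests constructed above, deterministic or random. We show in the appendix that there are closed sets $t_r^\varepsilon(P)\subset t_r(P)$, with jointly Borel graph, such that $P(t_r^\varepsilon(P))\ge1-\varepsilon$. A closed set of category I is nowhere dense. Shrinking the acceptance sets preserves (2). ■

## 5 Appendix

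**Proof of Lemma 2.** Let $\mathcal I$ be bounded and let $B$ be large. There is a continuous bijection $\phi$ from a closed set $Y\subset\mathbb N^{\mathbb N}$ onto $B$. Let $f=\phi^{-1}$ on $B$, and let $f$ be constant elsewhere. This map is Borel, so $B\cap B(f,g)$ is large for some $g$. That set is the image under $\phi$ of the σ-compact set $\{y\in Y:y_n\le g_n\text{ for all large }n\}$. Hence $B$ contains a large compact set.

Call a sequence of Borel sets *vanishing* if its limit superior is small. Boundedness gives the following diagonal property.

> If, for each $n$, the Borel sets $A_{n,1}\supset A_{n,2}\supset\cdots$ have small intersection, then $(A_{n,g_n})_n$ is vanishing for some $g$.

Indeed, let $f(\omega)_n$ be the least $k$ with $\omega\notin A_{n,k}$, or $1$ if there is none. Choose $g$ with $\Omega\setminus B(f,g)$ small. A point of $B(f,g)$ that lies in none of the intersections belongs to only finitely many of the sets $A_{n,g_n}$.

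We use two consequences.

1. From countably many vanishing sequences, one can select one term of each so that the selected terms form a vanishing sequence. To see this, apply the diagonal property to the unions of their tails.
2. A vanishing sequence of compact sets $K_n$ can be enlarged to a vanishing sequence of open sets. To see this, let $A_{n,k}$ be the open $1/k$-neighborhood of $K_n$ with $K_n$ removed.

Now suppose that $\mathcal I$ is also definable. List the large compact sets as $K_w$, where $w\mapsto K_w$ is continuous on $\mathbb N^{\mathbb N}$. Call $X\subset\mathbb N^{\mathbb N}$ *firm* if there is no sequence $w^1,w^2,\dots$ in $X$ for which $(K_{w^j})_j$ is vanishing. We claim that $\mathbb N^{\mathbb N}$ is a countable union of firm sets. The argument is in the style of Todorcevic (1996).

For a finite sequence $s$, let $[s]$ be the set of its infinite extensions. Remove from $\mathbb N^{\mathbb N}$ every $[s]$ that is a countable union of firm sets, and suppose the remainder $Z$ is nonempty. If $[s]$ meets $Z$, then $[s]\cap Z$ is not firm, since otherwise $[s]$ would have been removed. By the two consequences above, we can choose for each such $s$ a point $w^s\in[s]\cap Z$ and an open set $U_s\supset K_{w^s}$, so that the points lying in infinitely many $U_s$ form a small set.

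Let $s_1$ be the empty sequence. Given $s_i$, let $s_{i+1}$ be a longer initial segment of $w^{s_i}$ such that $K_w\subset U_{s_i}$ for all $w\in[s_{i+1}]$. It exists by continuity, and $[s_{i+1}]$ meets $Z$. For the common extension $w$ of all the $s_i$, we get $K_w\subset\bigcap_iU_{s_i}$. So $K_w$ is small, a contradiction. This proves the claim.

Let $X_1,X_2,\dots$ be firm sets covering $\mathbb N^{\mathbb N}$, and let $\mathfrak A$ be the Boolean σ-algebra of Borel sets modulo $\mathcal I$. Let $\mathfrak A_n$ consist of its elements that contain $K_w$ for some $w\in X_n$. By the first paragraph, the sets $\mathfrak A_n$ cover the nonzero elements of $\mathfrak A$. No $\mathfrak A_n$ contains an infinite antichain, because a sequence of sets with pairwise small intersections is vanishing. Thus $\mathfrak A$ satisfies the *σ-finite chain condition*. In particular, all its antichains are countable and it is complete.

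For such an algebra, *weak distributivity* means that from any sequence of partitions of unity one can select finitely many members of each so that their unions converge to unity. This is the diagonal property, applied to the tails of the partitions. Todorcevic (2004) proves that a complete Boolean algebra carries a strictly positive continuous submeasure if and only if it is weakly distributive and satisfies the σ-finite chain condition. Composing such a submeasure with the quotient map and normalizing gives the required $\nu$. ■

**Proof that closed approximations can be chosen in a Borel way.** Write $z=(r,P)$ and $P_z=P$. Call a Borel set $T$ of pairs $(z,\omega)$ *approximable* if, for every $\eta>0$, it has a Borel subset $F$ with closed sections such that $P_z(T_z\setminus F_z)<\eta$ for all $z$.

Products of a Borel set and a clopen set are approximable, and so are their complements. Let $T^1,T^2,\dots$ be approximable, and choose approximations $F^n$ with errors $\eta2^{-n-1}$. Then $\bigcap_nF^n$ approximates $\bigcap_nT^n$. For $T=\bigcup_nT^n$, let $n(z)$ be the least $k$ such that

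$$P_z\Big(T_z\setminus\bigcup_{n\le k}F^n_z\Big)<\eta .$$

This number is finite and Borel in $z$, so the sections $\bigcup_{n\le n(z)}F^n_z$ define an approximation of $T$.

The sets that are approximable together with their complements therefore form a σ-algebra, and it contains all Borel sets. Apply this to the graph of $(t_r)$ with $\eta=\varepsilon$. ■

## References

[1] Choquet, G. (1954) "Theory of Capacities." *Annales de l'Institut Fourier* **5**, 131–295.

[2] Christensen, J. P. R. (1978) "Some Results with Relation to the Control Measure Problem." In *Vector Space Measures and Applications II*, Lecture Notes in Mathematics **645**, Springer, 27–34.

[3] Dekel, E., and Feinberg, Y. (2005) "No Manipulation Results for Non-Bayesian Tests." *Working paper*.

[4] Dekel, E., and Feinberg, Y. (2006) "Non-Bayesian Testing of a Stochastic Prediction." *Review of Economic Studies* **73**, 893–906.

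[5] Farah, I., and Zapletal, J. (2004) "Between Maharam's and von Neumann's Problems." arXiv:math/0401134.

[6] Kechris, A. S. (1995) *Classical Descriptive Set Theory*. Springer-Verlag, New York.

[7] Maharam, D. (1947) "An Algebraic Characterization of Measure Algebras." *Annals of Mathematics* **48**, 154–167.

[8] Olszewski, W., and Sandroni, A. (2009) "A Nonmanipulable Test." *The Annals of Statistics* **37** (2), 1013–1039.

[9] Sandroni, A. (2003) "The Reproducible Properties of Correct Forecasts." *International Journal of Game Theory* **32** (1), 151–159.

[10] Selim, O. (2013) "On Submeasures on Boolean Algebras." arXiv:1212.6822.

[11] Shmaya, E. (2008) "Many Inspections Are Manipulable." *Theoretical Economics* **3**, 367–382.

[12] Solecki, S. (1999) "Analytic Ideals and Their Applications." *Annals of Pure and Applied Logic* **99**, 51–72.

[13] Talagrand, M. (2008) "Maharam's Problem." *Annals of Mathematics* **168**, 981–1009.

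[14] Todorcevic, S. (1996) "Analytic Gaps." *Fundamenta Mathematicae* **150**, 55–66.

[15] Todorcevic, S. (2004) "A Problem of von Neumann and Maharam about Algebras Supporting Continuous Submeasures." *Fundamenta Mathematicae* **183**, 169–183.

[16] Vovk, V. (2009) "Prequential Probability: Game-Theoretic = Measure Theoretic." arXiv:0905.1673.
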